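# A short proof of Yuan's convergence theorem for nonsmooth trust region algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan's family of trust region algorithms for minimizing $h(f(x))$ is studied, where $h$ is finite and convex, $f$ is continuously differentiable and the iterates are bounded. His theorem states that the first order stationarity measure can stay away from zero only if $\sum 1/M_k$ converges, $M_k$ being one plus the largest norm of the first $k$ second derivative approximations. We give a short self-contained proof for the whole family. One inequality provides the decrease estimates for the model, and a telescoping sum replaces Powell's counting argument.

## 1. Introduction

We seek a minimum of $F(x)=h(f(x))$, where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J(x)$. The algorithms of Yuan (1985) proceed as follows. Iteration $k$ starts from a point $x_k$, a radius $\Delta_k>0$ and a symmetric matrix $B_k$, which define the models

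$$
\ell_k(d)=h\big(f(x_k)+J(x_k)d\big),\qquad \phi_k(d)=\ell_k(d)+\tfrac12 d^TB_kd. \tag{1.1}
$$

A trial step $d_k$ with $\|d_k\|\le\Delta_k$ is calculated. Its predicted and actual reductions are

$$
P_k=\phi_k(0)-\phi_k(d_k),\qquad R_k=F(x_k)-F(x_k+d_k), \tag{1.2}
$$

and it has to satisfy

$$
P_k\ge c_1[\phi_k(0)-\phi_k(d)]\qquad\text{whenever }\|d\|\le\Delta_k. \tag{1.3}
$$

If $R_k\ge c_2P_k$, then $x_{k+1}=x_k+d_k$. Otherwise $x_{k+1}=x_k$, except that $x_k+d_k$ may still be taken when $R_k>0$. Thus $F(x_k)$ never increases.

We say that the iteration is *successful* if $R_k\ge c_3P_k$. It belongs to *Case A* if $d_k$ is a local minimizer of $\phi_k$ in the trust region, and to *Case B* if not. The next radius is any positive number such that

$$
\begin{aligned}
c_4\|d_k\|&\le\Delta_{k+1}\le c_5\Delta_k &&\text{after an unsuccessful iteration},\\
\|d_k\|&\le\Delta_{k+1}\le c_6\Delta_k &&\text{after a successful iteration in Case A},\\
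\Delta_k&\le\Delta_{k+1}\le c_6\Delta_k &&\text{after a successful iteration in Case B}.
\end{aligned}\tag{1.4}
$$

The constants satisfy $0<c_1<1$, $0<c_2<c_3<1$ and $0<c_4\le c_5<1\le c_6$. Yuan also imposes a fixed upper bound on the radii, which we shall not need. Put

$$
\psi(x)=F(x)-\min_{\|d\|\le1}h\big(f(x)+J(x)d\big),\qquad M_k=1+\max_{1\le i\le k}\|B_i\|. \tag{1.5}
$$

Theorem 2.5 of Yuan (1985) asserts that, if $\{x_k\}$ is bounded, $F$ is bounded below and $\psi(x_k)$ is bounded away from zero, then $\sum 1/M_k<\infty$. It extends a theorem of Powell (1984) on smooth functions.

Yuan's proof has four lemmas. They import a bound on the model decrease from Powell (1983), estimate the length of an interior local minimizer, and establish that $\Delta_kM_k$ is bounded away from zero. For the passage from these lemmas to the theorem, the reader is referred to Powell's argument for the smooth case. In that argument one selects an integer $p$ with $c_6c_5^{p-1}<1$, and divides the indices $k$ into two classes, according to whether at least $k/p$ of the first $k$ iterations are successful. The indices of one class are matched, at most $p$ to one, with earlier successful iterations. The other class is controlled by a geometric series.

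The later treatments known to us retain this device. Powell's result on sequences is used by Grapiglia, Yuan and Yuan (2015) and by Rieussec and Bastin (2026, Lemma 3.3). The division into two classes also underlies the complexity bounds of Diouane, Habiboullah and Orban (2024) and of Dao, Phan and Roberts (2025, Lemmas 3.12 and 3.13).

The proof in Section 2 is simpler in two respects. First, it examines the model at a single length, proportional to $1/M_k$. At that length one inequality does the work of Yuan's first three lemmas, including the imported bound, and the induction on the radius needs only to distinguish long steps from short ones. Secondly, no iterations are counted or matched. Each term $1/M_k$ is bounded by a constant times the decrease, on iteration $k$ itself, of a quantity that is bounded below.

Like Yuan, we assume throughout that $\{x_k\}$ is bounded. We use only two consequences. One is that $F_*=\inf_kF(x_k)$ is finite. The other is that, given $\eta>0$, every sufficiently small $\varepsilon>0$ has the property

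$$
|\ell_k(d)-\ell_k(0)|\le\eta,\qquad |F(x_k+d)-\ell_k(d)|\le\eta\|d\|\qquad(\|d\|\le\varepsilon,\ k\ge1). \tag{1.6}
$$

Indeed, for $\|d\|\le1$ all the vectors $f(x_k+d)$ and $f(x_k)+J(x_k)d$ lie in one compact set. A finite convex function on $\mathbb R^m$ is Lipschitz on each compact set (Rockafellar, 1970, Theorem 10.4), so $h$ has a Lipschitz constant $L$ there. The two left-hand sides in (1.6) are therefore at most

$$
L\|J(x_k)\|\,\|d\|\qquad\text{and}\qquad L\|d\|\max_{0\le s\le1}\|J(x_k+sd)-J(x_k)\|,
$$

and (1.6) follows because $J$ is bounded and uniformly continuous on bounded sets.

## 2. The Result

The vector norm is arbitrary. We take $\|B_k\|=\max\{|y^TB_kz|:\|y\|,\|z\|\le1\}$, which is the spectral norm in the Euclidean case. Choosing another matrix norm would not affect the convergence of $\sum1/M_k$.

In the two lemmas and the theorem we suppose that

$$
\psi(x_k)\ge\delta>0\qquad\text{for all }k. \tag{2.1}
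$$

Hence there are vectors $u_k$ with $\|u_k\|\le1$ and $\ell_k(u_k)\le\ell_k(0)-\delta$. Let

$$
\gamma=\tfrac12c_1c_4\delta,\qquad \eta=\tfrac15(1-c_3)\gamma, \tag{2.2}
$$

so that $5\eta\le\frac12\delta$. Fix a positive $\varepsilon\le\min\{1,\eta,\Delta_1\}$ for which (1.6) holds, and set $r_k=\varepsilon/M_k$. Then

$$
r_{k+1}\le r_k\le\varepsilon,\qquad r_k\|B_k\|\le\eta. \tag{2.3}
$$

**Lemma 2.1** *If $\|y\|\le r_k$ and $0<t\le r_k$, then*

$$
\phi_k\big(y+t(u_k-y)\big)\le\phi_k(y)-\tfrac12\delta t. \tag{2.4}
$$

**Proof** Write $v=u_k-y$, and note that $\|v\|\le2$ and $t\le1$. The convexity of $\ell_k$, followed by (1.6) and (2.3), gives

$$
\begin{aligned}
\frac{\phi_k(y+tv)-\phi_k(y)}{t}&\le[\ell_k(u_k)-\ell_k(y)]+y^TB_kv+\tfrac12t\,v^TB_kv\\
&\le(-\delta+\eta)+2\eta+2\eta\le-\tfrac12\delta.\qquad\square
\end{aligned}
$$

The idea of moving towards $u_k$ comes from Lemma 2.3 of Yuan (1985), who attributes it to Powell (1983). The inductive bound on the radius below is also due to Powell (1984) and Yuan. Its proof becomes short because (2.4) can be applied both at $y=0$ and at $y=d_k$.

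**Lemma 2.2** *For every $k$,*

$$
\Delta_k\ge c_4r_k,\qquad P_k\ge\gamma r_k,\qquad \Delta_{k+1}\ge c_4r_k. \tag{2.5}
$$

**Proof** The first inequality holds for $k=1$, and the third inequality for $k$ implies the first for $k+1$. It is therefore enough to derive the second and third from the first.

Take $y=0$ and $t=c_4r_k$ in Lemma 2.1. The point $tu_k$ lies in the trust region, so (1.3) yields $P_k\ge\frac12c_1\delta t=\gamma r_k$.

If $\|d_k\|\ge r_k$, each line of (1.4) gives $\Delta_{k+1}\ge c_4\|d_k\|\ge c_4r_k$. If $\|d_k\|<r_k$, then by (1.6), (2.2) and (2.3)

$$
P_k-R_k=F(x_k+d_k)-\ell_k(d_k)-\tfrac12d_k^TB_kd_k\le\tfrac32\eta r_k<(1-c_3)P_k, \tag{2.6}
$$

so the iteration is successful. Moreover, Lemma 2.1 with $y=d_k$ and $t\to0$ shows that $d_k$ is not an interior local minimizer of $\phi_k$. Thus Case A can occur only with $\|d_k\|=\Delta_k$, and in both Cases A and B the rule (1.4) gives $\Delta_{k+1}\ge\Delta_k\ge c_4r_k$. $\square$

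We can now prove Yuan's theorem.

**Theorem 2.3** *Let an algorithm of Section 1 generate a bounded sequence $\{x_k\}$ that satisfies (2.1). Then $\sum_{k=1}^\infty1/M_k<\infty$.*

**Proof** Define the nonnegative numbers

$$
V_k=\int_0^{\Delta_k}\min\Big\{\frac1{c_4},\frac{r_k}{s}\Big\}\,ds. \tag{2.7}
$$

Replacing $r_{k+1}$ by $r_k$ cannot decrease $V_{k+1}$. Further, by (2.5), the integrand in (2.7) equals $r_k/s$ for all $s$ between $\Delta_k$ and $\Delta_{k+1}$. Hence, whichever of these radii is the larger,

$$
V_k-V_{k+1}\ge\int_{\Delta_{k+1}}^{\Delta_k}\frac{r_k}{s}\,ds=r_k\log\frac{\Delta_k}{\Delta_{k+1}}. \tag{2.8}
$$

With $C=\log(c_6/c_5)/(c_3\gamma)$, it follows that every iteration satisfies

$$
r_k\log(1/c_5)\le[V_k-V_{k+1}]+C\,[F(x_k)-F(x_{k+1})]. \tag{2.9}
$$

Indeed, on an unsuccessful iteration the first bracket is at least $r_k\log(1/c_5)$ and the second is nonnegative. On a successful iteration the first bracket is at least $-r_k\log c_6$ and the second is $R_k\ge c_3P_k\ge c_3\gamma r_k$.

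Summing (2.9) and using $V_1\le\Delta_1/c_4$, we obtain for every $N$

$$
\varepsilon\log(1/c_5)\sum_{k=1}^N\frac1{M_k}\le\frac{\Delta_1}{c_4}+C\,[F(x_1)-F_*]. \tag{2.10}
$$

The right-hand side is independent of $N$, so the series converges. $\square$

Potentials that combine $F(x_k)$ with a power of the radius are familiar from stochastic trust region methods (Chen, Menickelly and Scheinberg, 2018; Blanchet, Cartis, Menickelly and Scheinberg, 2019). It is also standard to bound the number of unsuccessful iterations by taking logarithms of the radii (Cartis, Gould and Toint, 2022, Lemma 2.3.1), and (2.8) reduces to that calculation when $r_k$ is constant. The ingredient that we have not seen elsewhere is (2.7), which allows the logarithms to telescope although their weights $r_k$ vary.

**Corollary 2.4** *Let an algorithm of Section 1 generate a bounded sequence $\{x_k\}$. If $\sum1/M_k=\infty$, and in particular if $\|B_k\|\le c_7+c_8k$ for some positive constants $c_7$ and $c_8$, then*

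$$
\liminf_{k\to\infty}\psi(x_k)=0. \tag{2.11}
$$

**Proof** Since $\psi\ge0$, the failure of (2.11) would give $\psi(x_k)\ge\delta>0$ for all $k\ge k_0$, for some $\delta$ and $k_0$. Regard iteration $k_0$ as the first one. This does not increase any $M_k$, so Theorem 2.3 implies $\sum_{k\ge k_0}1/M_k<\infty$, contrary to the hypothesis. $\square$
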